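\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\fro[1]{\| #1 \|_{\rm F}}
\newcommand\op[1]{\| #1 \|}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\OO{{\mathbb O}}
\def\calE{{\mathcal E}}
\def\calN{{\mathcal N}}
\def\svd{\textsf{svd}}
\def\tr{\textsf{tr}}
\def\eps{\varepsilon}
\def\hat{\widehat}
\def\tilde{\widetilde}

\begin{document}

\title{Federated PCA for Spiked Covariance Matrices:\\ A Short Proof of the Harmonic Mean Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated PCA allows several clients to estimate a common principal subspace while releasing only privatized summaries of their data. Li, Cai, Xia and Zhang (2024) showed that, under the spiked covariance model, weighted aggregation of privatized spectral projectors attains the scaled harmonic mean of the local error rates. Their proof composes three perturbation series and controls the resulting terms by counting and decoupling.

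We give a short proof of this theorem, both in expectation and with its exponentially small failure probability, that uses no expansion. The server's error is governed by one off-diagonal block of the aggregated matrix. Each client's contribution to this block is rotation invariant, so the block concentrates like a Gaussian matrix. The argument needs fewer assumptions and gives explicit constants. A short supplement shows that the bound in expectation holds for any number of clients.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) is often applied to data that are held by several institutions and cannot be pooled. A natural procedure asks each client for its leading sample eigenspace, averages the corresponding projectors, and extracts the leading eigenspace of the average \citep{fan2019}. When the records are sensitive, each client first adds Gaussian noise to its projector, following the framework of differential privacy \citep{dwork2006,cai2024}.

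\citet{li2024} studied this procedure for clients with different sample sizes and privacy budgets. Their main theorem (Theorem~1 there) bounds the squared error at the server by a constant times the reciprocal of the sum of the reciprocal local squared error rates. The procedure takes three successive spectral decompositions, and their analysis expands each of them in the series of \citet{xia2021}. This paper shows that the same conclusion follows from a symmetry of the model, together with a bound on the size of each local error.

\subsection{Problem formulation}

There are $m$ clients. Client $j\in[m]$ holds a matrix $X^{(j)}\in\RR^{p\times n_j}$, and the columns of all these matrices are independent $N(0,\Sigma)$ vectors, where
\begin{equation}\label{eq:model}
\Sigma=U\Lambda U^\top+\sigma^2I_p,\qquad U\in\OO^{p\times r},\qquad \Lambda={\rm diag}(\lambda_1,\dots,\lambda_r),\qquad \lambda_1\ge\dots\ge\lambda_r\ge c_0\lambda .
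\end{equation}
Here $\OO^{p\times r}$ denotes the $p\times r$ matrices with orthonormal columns, $\lambda,\sigma>0$, and $c_0>0$ is a constant, which we may take to be at most $1$. The class $\Theta(\lambda,\sigma^2)$ of \citet{li2024} also imposes $\lambda_1\le C_0\lambda$, which we do not need.

The target is the projector $P:=UU^\top$. We put $d:=p-r$ and assume $d\ge1$, since otherwise there is nothing to estimate. For $V\in\OO^{p\times r}$, the columns of $V_\perp\in\OO^{p\times d}$ complete those of $V$ to an orthonormal basis. The spectral and Frobenius norms are $\op{\cdot}$ and $\fro{\cdot}$, and $s_k(\cdot)$ is the $k$-th largest singular value. A standard Gaussian matrix has independent $N(0,1)$ entries.

Client $j$ has privacy parameters $\eps_j>0$ and $\delta_j\in(0,1)$. Its local error rate is
\begin{equation}\label{eq:Psi}
\tilde\Psi_0(n_j,\eps_j,\delta_j):=\rho\left(\sqrt{\frac{rp}{n_j}}+\frac{p\sqrt{r(r+\log n_j)}}{n_j\eps_j}\sqrt{\log\frac{2.5}{\delta_j}}\right),\qquad \rho:=\frac{\sigma^2}{\lambda}+\sqrt{\frac{\sigma^2}{\lambda}} .
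\end{equation}
We abbreviate $\psi_j:=\tilde\Psi_0(n_j,\eps_j,\delta_j)/\sqrt r$.

\subsection{Main contribution}

We reprove Theorem~1 of \citet{li2024}, which states that the server's estimator $\hat U$ satisfies
\[
\fro{\hat U\hat U^\top-UU^\top}^2\lesssim \frac{1}{\sum_{j=1}^m\tilde\Psi_0^{-2}(n_j,\eps_j,\delta_j)}
\]
outside an event of probability $O\big(\sum_je^{-c(n_j\wedge p)}\big)$, and also in expectation under a growth condition.

The original proof substitutes three infinite series into one another and tracks the parity of their terms. It then sorts the tuples of client indices at every order according to their coincidences. For the probability bound, it introduces Lipschitz cutoffs, carries Lipschitz constants through the series, applies Gaussian concentration and a decoupling inequality, and takes a union bound over all orders and tuples.

One observation replaces these steps. If $\hat P_j$ is the projector released by client $j$, then the law of the block $U_\perp^\top\hat P_jU$ is invariant under left multiplication by orthogonal matrices. A bounded matrix with this invariance is sub-Gaussian in every pair of directions, with a gain of $1/\sqrt d$ over its norm, however it was computed. Thus the only estimate needed from a client is a bound on $\op{\hat P_j-P}$. Beyond basic linear algebra and probability, the proof quotes only the textbook bounds on Gaussian singular values and on nets of the sphere.

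The privacy guarantee, the covariance estimator and the lower bound in \citet{li2024} are separate results. We neither use nor reprove them.

\subsection{Related work}

The closest earlier argument is that of \citet{fan2019} for non-private distributed PCA. They used sign symmetry to show that the expected local projector has the same eigenvectors as $\Sigma$, and then bounded the fluctuation of the average in sub-exponential norm. The idea of removing the bias by symmetry is taken from their work, and the variance computation in our Theorem~\ref{thm:anym} is essentially theirs. A sub-exponential norm bound, however, loses a factor of order $n\wedge p$ at failure probability $e^{-c(n\wedge p)}$, so it does not give the theorem considered here. Using the whole orthogonal group avoids this loss. \citet{li2024} also used that the off-diagonal block is centered, which they deduced from their series.

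The rotation invariance of the noise component of a sample eigenvector is classical; see \citet{paul2007}. Our perturbation inequality is a form of Proposition~1 of \citet{cai2018}, itself a relative of the $\sin\Theta$ theorem of \citet{davis1970}, and we include its short proof. The net argument is the usual one for sub-Gaussian matrices \citep[Section~4.4]{vershynin2018}. Recently, \citet{cen2026} obtained a harmonic mean rate in tensor factor models for a different estimator, which is private in the worst case. Their bound has an additional logarithmic factor and a polynomially small failure probability.

\subsection{Organization of the paper}

Section~\ref{sec:main} recalls the algorithm, states the results and sketches the argument. Section~\ref{sec:disc} comments on its scope. Complete proofs are in Appendix~\ref{sec:proofs}, and the two general lemmas they use are proved in Appendix~\ref{sec:tech}.

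\section{The Harmonic Mean Rate by Rotation Invariance}\label{sec:main}

Algorithm~\ref{alg} is the PCA part of the algorithm of \citet{li2024}. We write $\svd_r(M)$ for a matrix of $r$ leading left singular vectors of $M$. The noise matrix $Z_j$ is symmetric, with variance $\alpha_j^2$ off the diagonal and $2\alpha_j^2$ on it.

\begin{algorithm}[ht]
\caption{Federated PCA with Gaussian noise \citep{li2024}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} data $X^{(j)}$, budgets $(\eps_j,\delta_j)$, and weights $w_j>0$ that sum to one.
\For{$j=1,\dots,m$} \Comment{client $j$}
\State Compute $\tilde U_j=\svd_r\big(n_j^{-1}X^{(j)}X^{(j)\top}\big)$ and $\tilde P_j=\tilde U_j\tilde U_j^\top$.
\State Draw an independent standard Gaussian matrix $W_j\in\RR^{p\times p}$ and set
\[
Z_j=\frac{\alpha_j}{\sqrt2}(W_j+W_j^\top),\qquad \alpha_j^2=\frac{8}{\eps_j^2}\log\Big(\frac{2.5}{\delta_j}\Big)\frac{\sigma^2}{\lambda}\Big(\frac{\sigma^2}{\lambda}+1\Big)\frac{p(r+\log n_j)}{n_j^2}.
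\]
\State Release $\hat U_j=\svd_r(\tilde P_j+Z_j)$.
\EndFor
\State \textbf{Output:} $\hat U=\svd_r\big(\sum_{j}w_j\hat P_j\big)$, where $\hat P_j=\hat U_j\hat U_j^\top$. \Comment{server}
\end{algorithmic}
\end{algorithm}

For each client, define the local error and the off-diagonal block
\[
\xi_j:=\op{\hat P_j-P},\qquad B_j:=U_\perp^\top\hat P_jU\in\RR^{d\times r}.
\]
Since $U_\perp^\top PU=0$, we have $\op{B_j}\le\xi_j$. The next lemma contains all that the main proof needs to know about the two local decompositions.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:model} and $n_j\ge16r$, and let $K:=18/c_0$.
\begin{enumerate}
\item[(a)] For every $O\in\OO^{d\times d}$, the pairs $(OB_j,\xi_j)$ and $(B_j,\xi_j)$ have the same law.
\item[(b)] $\PP(\xi_j>K\psi_j)\le4e^{-(n_j\wedge p)/32}$.
\end{enumerate}
\end{lemma}

We now state the main theorem. No attempt is made to optimize the constants.

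\begin{theorem}\label{thm:main}
Let $c_1:=c_0/72$ and $C_2:=(864/c_0)^2+10$. Assume \eqref{eq:model}, and suppose that $n_j\ge16r$ and $\tilde\Psi_0(n_j,\eps_j,\delta_j)\le c_1\sqrt r$ for all $j\in[m]$. Run Algorithm~\ref{alg} with $w_j\propto\tilde\Psi_0^{-2}(n_j,\eps_j,\delta_j)$. Then, with probability at least $1-5\sum_{j=1}^me^{-(n_j\wedge p)/32}$,
\begin{equation}\label{eq:prob}
\fro{\hat U\hat U^\top-UU^\top}^2\le\frac{C_2}{\sum_{j=1}^m\tilde\Psi_0^{-2}(n_j,\eps_j,\delta_j)}\bigwedge(2r).
\end{equation}
If, in addition,
\begin{equation}\label{eq:growth}
\frac{\lambda}{\sigma^2}\sum_{j=1}^mn_j\le e^{\min_j(n_j\wedge p)/64},
\end{equation}
then
\begin{equation}\label{eq:exp}
\EE\fro{\hat U\hat U^\top-UU^\top}^2\le\frac{C_2}{\sum_{j=1}^m\tilde\Psi_0^{-2}(n_j,\eps_j,\delta_j)}\bigwedge(2r).
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{li2024}, with their constant $c_2$ equal to $1/64$. Their failure probability is $22\sum_je^{-c_2(n_j\wedge p)}$, and they assume $n_j\ge C_1(r\log n_j+\log^2n_j)$ and $p\ge C_1\log n_j$ for a large $C_1$. The first of these conditions implies $n_j\ge16r$ once $C_1\ge24$,\footnote{The exception is $n_j=1$, where their statement is empty: the probability bound is negative, and \eqref{eq:growth} forces $\psi_j>1/2$.} and the second is not needed.

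The obstacle to a direct proof is that the local projectors are biased. Indeed, $\tr\big(U^\top(\hat P_j-P)U\big)=-\fro{\hat P_j-P}^2/2$, so for identical clients the average $\sum_jw_j\hat P_j$ does not approach $P$ as $m$ grows. By Lemma~\ref{lem:local}(a) with $O=-I_d$, this bias lies entirely in the two diagonal blocks. Those blocks matter only through the eigengap.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:local}(b), with high probability $\xi_j\le K\psi_j\le1/4$ for all $j$. The average then has an eigengap of constant order, and the perturbation inequality gives
\[
\op{\hat U\hat U^\top-P}\le4\Big\|\sum_jw_jB_j\Big\|.
\]
Truncating $B_j$ to the event $\{\xi_j\le K\psi_j\}$ preserves its rotation invariance. For unit vectors $x$ and $y$, the truncated variable $x^\top B_jy$ is therefore distributed as a coordinate of a uniform unit vector in $\RR^d$, times an independent factor of size at most $K\psi_j$. The weighted sum is sub-Gaussian with variance proxy $K^2\sum_jw_j^2\psi_j^2/d$, and a union bound over $9^p$ pairs $(x,y)$ gives \eqref{eq:prob}. Under \eqref{eq:growth}, the exceptional event is small enough to give \eqref{eq:exp}. The details are in Appendix~\ref{sec:proof-main}.
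\end{proof}

Condition \eqref{eq:growth} limits both the number of clients and the signal-to-noise ratio. One more moment estimate removes it. This supplement plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:anym}
With a smaller $c_1$ and a larger $C_2$, both depending only on $c_0$, the bound \eqref{eq:exp} of Theorem~\ref{thm:main} holds without condition \eqref{eq:growth}.
\end{theorem}

In particular, for identical clients whose fixed parameters satisfy these assumptions, the risk is $O(1/m)$ as $m\to\infty$.

\section{Discussions}\label{sec:disc}

The proof gives a little more than was stated. The high probability argument applies to any deterministic weights and bounds the squared Frobenius error by $C_2\sum_jw_j^2\tilde\Psi_0^2(n_j,\eps_j,\delta_j)$. When $p\ge2r$, inequality \eqref{eq:spectral} below also gives the rate $(\sum_j\psi_j^{-2})^{-1/2}$ in spectral norm. Moreover, the analysis at the server uses only independence and the two conclusions of Lemma~\ref{lem:local}, so it covers any other local mechanism with these properties.

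The argument does rely on the invariance of the data distribution under rotations that fix the columns of $U$. For general sub-Gaussian data the blocks $B_j$ need not be centered, and their bias must be estimated separately, as in \citet{fan2019}.

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2024)]{cai2024}
T.~T. Cai, D.~Xia and M.~Zha.
Optimal differentially private PCA and estimation for spiked covariance matrices.
arXiv:2401.03820, 2024.

\bibitem[Cai and Zhang(2018)]{cai2018}
T.~T. Cai and A.~Zhang.
Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics.
\emph{Annals of Statistics}, 46(1):60--89, 2018.

\bibitem[Cen et~al.(2026)]{cen2026}
Z.~Cen, F.~Wang and H.~Cho.
Federated estimation of loading spaces in tensor factor models under differential privacy.
arXiv:2611.01903, 2026.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
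K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\bibitem[Davis and Kahan(1970)]{davis1970}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7(1):1--46, 1970.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography}, pages 265--284. Springer, 2006.

\bibitem[Fan et~al.(2019)]{fan2019}
J.~Fan, D.~Wang, K.~Wang and Z.~Zhu.
Distributed estimation of principal eigenspaces.
\emph{Annals of Statistics}, 47(6):3009--3031, 2019.

\bibitem[Li et~al.(2024)]{li2024}
J.~Li, T.~T. Cai, D.~Xia and A.~R. Zhang.
Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm.
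arXiv:2411.15660, 2024.

\bibitem[Paul(2007)]{paul2007}
D.~Paul.
Asymptotics of sample eigenstructure for a large dimensional spiked covariance model.
\emph{Statistica Sinica}, 17(4):1617--1642, 2007.

\bibitem[Stewart and Sun(1990)]{stewart1990}
G.~W. Stewart and J.-G. Sun.
\emph{Matrix Perturbation Theory}.
Academic Press, 1990.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Xia(2021)]{xia2021}
D.~Xia.
Normal approximation and confidence region of singular subspaces.
\emph{Electronic Journal of Statistics}, 15(2):3798--3851, 2021.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

We use three standard facts.
\begin{enumerate}
\item[(F1)] For any $U,V\in\OO^{p\times r}$ \citep[Section~I.5]{stewart1990},
\[
\op{VV^\top-UU^\top}=\op{V_\perp^\top U}\le1,\qquad \fro{VV^\top-UU^\top}^2=2\fro{V_\perp^\top U}^2\le2r .
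\]
\item[(F2)] Let $G\in\RR^{k\times l}$ be standard Gaussian and $t\ge0$. Then $\PP(\op G>\sqrt k+\sqrt l+t)\le e^{-t^2/2}$. If $k\le l$, then also $\PP(s_k(G)<\sqrt l-\sqrt k-t)\le e^{-t^2/2}$ \citep[Theorem~II.13]{davidson2001}.
\item[(F3)] The unit sphere of $\RR^k$ has a $1/4$-net $\calN_k$ with at most $9^k$ points. Every $M\in\RR^{k\times l}$ satisfies $\op M\le2\max_{x\in\calN_k,\,y\in\calN_l}x^\top My$. If $M$ is positive semidefinite, then $\op M\le2\max_{x\in\calN_k}x^\top Mx$ \citep[Sections~4.2 and~4.4]{vershynin2018}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Put
\[
A:=\sum_{j=1}^mw_j\hat P_j,\qquad v:=\sum_{j=1}^mw_j^2\psi_j^2=\Big(\sum_{j=1}^m\psi_j^{-2}\Big)^{-1}.
\]
The right side of \eqref{eq:prob} and \eqref{eq:exp} is $(C_2rv)\wedge(2r)$, with $C_2=(48K)^2+10$. The bound $2r$ always holds by (F1).

\medskip\noindent\textbf{Bound in probability.}
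Let $\calE$ be the event that $\xi_j\le K\psi_j$ for all $j$. On $\calE$ we have $\op{A-P}\le\sum_jw_j\xi_j\le Kc_1=1/4$. By \eqref{eq:gap} in Lemma~\ref{lem:perturb},
\[
\op{\hat U_\perp^\top U}\le4\op{U_\perp^\top AU}=4\Big\|\sum_{j=1}^mY_j\Big\|\quad\text{on }\calE,\qquad\text{where } Y_j:=w_jB_j\mathbf 1\{\xi_j\le K\psi_j\}.
\]
The matrices $Y_j$ are independent, and $\op{Y_j}\le Kw_j\psi_j$. By Lemma~\ref{lem:local}(a), $OY_j$ has the law of $Y_j$ for every $O\in\OO^{d\times d}$. Lemma~\ref{lem:sum} and Lemma~\ref{lem:local}(b) therefore give
\begin{equation}\label{eq:spectral}
\op{\hat U_\perp^\top U}\le24K\sqrt{pv/d}
\end{equation}
outside an event of probability at most $e^{-2p}+\PP(\calE^c)\le5\sum_je^{-(n_j\wedge p)/32}$. The matrix $\hat U_\perp^\top U$ has rank at most $r\wedge d$, and $(r\wedge d)p\le2rd$ because $p\le2(r\vee d)$. By (F1), inequality \eqref{eq:spectral} implies
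\[
\fro{\hat U\hat U^\top-P}^2\le2(r\wedge d)(24K)^2\,\frac{pv}{d}\le(48K)^2rv .
\]
This proves \eqref{eq:prob}.

\medskip\noindent\textbf{Bound in expectation.}
Let $N:=\min_j(n_j\wedge p)$. Since $\sigma^2/(\lambda n_j)\le\psi_j^2\le1$, condition \eqref{eq:growth} gives
\[
m\le\frac1v\le\frac{\lambda}{\sigma^2}\sum_{j=1}^mn_j\le e^{N/64}.
\]
So \eqref{eq:spectral} fails with probability at most $5me^{-N/32}\le5e^{-N/64}\le5v$. The squared error never exceeds $2r$, so its expectation is at most $(48K)^2rv+10rv$. This proves \eqref{eq:exp}. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:proof-local}

Fix $j$ and write $n=n_j$ and $X=X^{(j)}$.

\medskip\noindent\textbf{Part (a).}
The orthogonal matrix $R:=UU^\top+U_\perp OU_\perp^\top$ commutes with $\Sigma$ and with $P$. Hence $(RX,RW_jR^\top)$ has the law of $(X,W_j)$. Almost surely there is no tie between the $r$-th and $(r+1)$-th singular values in either local decomposition, because $X$ has a density and, given $X$, so does the symmetric matrix $\tilde P_j+Z_j$. The substitution therefore turns $\tilde P_j$ into $R\tilde P_jR^\top$, and then $\hat P_j$ into $R\hat P_jR^\top$. This leaves $\xi_j$ unchanged. It turns $B_j$ into $OB_j$, since $U_\perp^\top R=OU_\perp^\top$ and $R^\top U=U$.

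\medskip\noindent\textbf{Part (b).}
Let $\kappa:=\sqrt{1+\lambda_r/\sigma^2}-1$. The inequality $(\sqrt{1+x}-1)^{-1}=(1+\sqrt{1+x})/x\le2/x+1/\sqrt x$ and the definitions of $\alpha_j$ and $\psi_j$ give
\begin{equation}\label{eq:param}
\frac1\kappa\le\frac{2\rho}{c_0},\qquad \rho\sqrt{\frac pn}+\alpha_j\sqrt{\frac p8}\le\psi_j .
\end{equation}

\noindent\textit{The first decomposition.}
Write
\[
L:=\sigma^{-1}U^\top X=(I_r+\Lambda/\sigma^2)^{1/2}G,\qquad H:=\sigma^{-1}U_\perp^\top X,
\]
where $G\in\RR^{r\times n}$ and $H\in\RR^{d\times n}$ are independent and standard Gaussian. With $g:=s_r(G)$, which is almost surely positive, we have $LL^\top\succeq(1+\kappa)^2g^2I_r$. Lemma~\ref{lem:perturb}, applied to $\sigma^{-2}XX^\top$ with $a=(1+\kappa)g$ and $b=\op H$, gives
\[
\big((1+\kappa)g-\op H\big)\,\op{\tilde P_j-P}\le\op F,\qquad F:=HL^\top(LL^\top)^{-1/2}.
\]
The matrix $L^\top(LL^\top)^{-1/2}$ has orthonormal columns and is independent of $H$, so $F\in\RR^{d\times r}$ is standard Gaussian. Rearranging and using $\op{\tilde P_j-P}\le1$, we get
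\begin{equation}\label{eq:first}
\op{\tilde P_j-P}\le\frac{T}{\kappa g},\qquad T:=\op F+(\op H-g)_+ .
\end{equation}

\noindent\textit{The second decomposition.}
Since $\tilde P_j$ has rank $r$, we have $\op{(I_p-\hat P_j)(\tilde P_j+Z_j)}=s_{r+1}(\tilde P_j+Z_j)\le\op{Z_j}$. By (F1) and the triangle inequality,
\begin{equation}\label{eq:second}
\op{\hat P_j-\tilde P_j}=\op{(I_p-\hat P_j)\tilde P_j}\le2\op{Z_j}\le\sqrt8\,\alpha_j\op{W_j}.
\end{equation}

\noindent\textit{Gaussian bounds.}
Apply (F2) four times with $t=\sqrt{n\wedge p}/4$. With probability at least $1-4e^{-(n\wedge p)/32}$,
\[
g\ge\sqrt n-\sqrt r-t,\quad \op H\le\sqrt n+\sqrt d+t,\quad \op F\le\sqrt d+\sqrt r+t,\quad \op{W_j}\le2\sqrt p+t .
\]
On this event $g\ge\sqrt n/2$, because $n\ge16r$. Also $T\le2(\sqrt d+\sqrt r)+3t\le4\sqrt p$ and $\op{W_j}\le9\sqrt p/4$. Adding \eqref{eq:first} and \eqref{eq:second} and using \eqref{eq:param}, we conclude that
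\[
\xi_j\le\frac8\kappa\sqrt{\frac pn}+18\,\alpha_j\sqrt{\frac p8}\le\frac{18}{c_0}\,\psi_j .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:anym}}

\noindent\textbf{Second moment of the local error.}
We keep the notation of Appendix~\ref{sec:proof-local}. By (F2), $\PP(T>3\sqrt p+3t)\le3e^{-t^2/2}$ for all $t\ge0$. Hence $\EE T^4\le Cp^2$, and likewise $\EE\op{W_j}^2\le Cp$, for an absolute constant $C$.

For a unit vector $x$, the reciprocal of $x^\top(GG^\top)^{-1}x$ has the $\chi^2_{n-r+1}$ distribution. Indeed, by rotation invariance we may take $x=e_1$, and the reciprocal is then the squared distance from the first row of $G$ to the span of the other rows. Recall that $\EE(\chi^2_\nu)^{-k}=\prod_{i=1}^k(\nu-2i)^{-1}$ for $\nu>2k$. Take $k=2r$, so that $n-r+1-2k\ge n/2$. Since $g^{-2}=\op{(GG^\top)^{-1}}$, fact (F3) gives
\[
\EE g^{-2k}\le2^k\,9^r\,(2/n)^k=(12/n)^k .
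\]
As $k\ge2$, it follows that $\EE g^{-4}\le(12/n)^2$. Inequalities \eqref{eq:first} and \eqref{eq:second} hold almost surely, so the Cauchy--Schwarz inequality and \eqref{eq:param} yield
\[
\EE\xi_j^2\le\frac{2}{\kappa^2}\big(\EE T^4\cdot\EE g^{-4}\big)^{1/2}+16\alpha_j^2\,\EE\op{W_j}^2\le K_1^2\psi_j^2,
\]
where $K_1$ depends only on $c_0$.

\medskip\noindent\textbf{Aggregation.}
Let $A$ and $v$ be as in Appendix~\ref{sec:proof-main}, and take $c_1\le1/(8K_1)$. The variable $\sum_jw_j\xi_j$ has mean at most $1/8$ and variance at most $K_1^2v$. By Chebyshev's inequality,
\[
\PP\big(\op{A-P}>1/4\big)\le\PP\Big(\sum_jw_j\xi_j>1/4\Big)\le64K_1^2v .
\]
The matrices $B_j$ are independent, and they are centered by Lemma~\ref{lem:local}(a) with $O=-I_d$. Thus
\[
\EE\fro{U_\perp^\top AU}^2=\sum_jw_j^2\,\EE\fro{B_j}^2\le r\sum_jw_j^2\,\EE\xi_j^2\le K_1^2rv .
\]
Finally, (F1) and the Frobenius version of \eqref{eq:gap} give
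\[
\EE\fro{\hat U\hat U^\top-P}^2\le32\,\EE\fro{U_\perp^\top AU}^2+2r\,\PP\big(\op{A-P}>1/4\big)\le160K_1^2rv .
\]
This proves the theorem. \qed

\section{Technical Lemmas}\label{sec:tech}

The first lemma is a form of Proposition~1 of \citet{cai2018}.

\begin{lemma}\label{lem:perturb}
Let $A\in\RR^{p\times p}$ be positive semidefinite, and put $V=\svd_r(A)$, $A_{11}=U^\top AU$ and $A_{21}=U_\perp^\top AU$. If $A_{11}\succeq a^2I_r$ and $\op{U_\perp^\top AU_\perp}\le b^2$ for some $a>0$ and $b\ge0$, then
\begin{equation}\label{eq:perturb}
(a-b)\,\op{V_\perp^\top U}\le\op{A_{21}A_{11}^{-1/2}} .
\end{equation}
In particular, if $\op{A-P}\le1/4$, then
\begin{equation}\label{eq:gap}
\op{V_\perp^\top U}\le4\op{A_{21}} .
\end{equation}
Under the same hypotheses, \eqref{eq:perturb} and \eqref{eq:gap} also hold with Frobenius norms on both sides.
\end{lemma}

\begin{proof}
We may assume $b<a$. Put $S=V_\perp^\top U$ and $D=V_\perp^\top AV_\perp$. Then $V_\perp^\top A=DV_\perp^\top$, and $\op D=s_{r+1}(A)\le b^2$ by the Courant--Fischer formula. Multiplying $AU=UA_{11}+U_\perp A_{21}$ by $V_\perp^\top$ on the left and by $A_{11}^{-1}$ on the right gives
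\[
S=DSA_{11}^{-1}-V_\perp^\top U_\perp A_{21}A_{11}^{-1}.
\]
In either norm, therefore, $\op S\le(b/a)^2\op S+a^{-1}\op{A_{21}A_{11}^{-1/2}}$. Since $(b/a)^2\le b/a$, this proves \eqref{eq:perturb}. For \eqref{eq:gap}, take $a=\sqrt3/2$ and $b=1/2$, and note that $a(a-b)>1/4$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $Y_1,\dots,Y_m\in\RR^{d\times r}$ be independent random matrices, and let $p=d+r$. Suppose that $\op{Y_j}\le\tau_j$ for constants $\tau_j>0$, and that $OY_j$ has the law of $Y_j$ for every $O\in\OO^{d\times d}$. Then, with $\tau^2:=\sum_j\tau_j^2$,
\[
\PP\bigg(\Big\|\sum_{j=1}^mY_j\Big\|>6\tau\sqrt{p/d}\bigg)\le e^{-2p}.
\]
\end{lemma}

\begin{proof}
Let $\gamma\sim N(0,I_d)$ be independent of the $Y_j$. The vector $\theta=\gamma/\op\gamma$ is uniform on the sphere and independent of $\op\gamma$. Hence $\EE\gamma_1^{2k}=\EE\op\gamma^{2k}\,\EE\theta_1^{2k}\ge d^k\,\EE\theta_1^{2k}$ for every integer $k\ge1$. Odd moments vanish, so $\EE e^{s\theta_1}\le\EE e^{s\gamma_1/\sqrt d}=e^{s^2/(2d)}$ for all real $s$.

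Fix unit vectors $x\in\RR^d$ and $y\in\RR^r$. The vector $Y_jy$ is rotation invariant, so $x^\top Y_jy$ has the law of $\op{Y_jy}\,\theta_1$. By independence,
\[
\EE\exp\Big(s\sum_jx^\top Y_jy\Big)\le\exp\Big(\frac{s^2\tau^2}{2d}\Big).
\]
Chernoff's bound gives $\PP\big(\sum_jx^\top Y_jy>3\tau\sqrt{p/d}\big)\le e^{-9p/2}$. By (F3) and a union bound over $\calN_d\times\calN_r$, the probability in the lemma is at most $9^pe^{-9p/2}\le e^{-2p}$.
\end{proof}

\end{document}
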